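# Sharp Comfort and Power Certificates for Human-on-the-Loop Distributed Control of Ramp-Limited Buildings

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines the tightest comfort and power guarantees for buildings with first-order thermal dynamics that follow a facility building whose curtailment command is hidden from them. The leader power is bounded, the ambient temperature is bounded in amplitude and rate, and consensus is required whenever both settle. For this setting, Mazarei Saadabadi et al. gave a sufficient, network-dependent certificate under continuous time, exact measurements, and inactive saturation. Here, closed-form comfort and power intervals are derived that no causal protocol can improve, even a centralized one. They cover every positive ramp limit and do not depend on the graph. From a consensus equilibrium, a distributed sampled-data protocol stays within the power intervals and exceeds the comfort intervals by at most $O(h+\nu/h)$, provided that the sampling period $h$ and the noise level $\nu$ satisfy explicit local smallness conditions. Each follower uses its own model, power, and comfort reading, the bounds on the inputs, and possibly delayed comfort readings from its neighbors in a leader-rooted directed graph. Other initial states are also treated. Finally, sampled relative outputs alone are shown to force a wider comfort interval on long chains of followers whose temperature tolerance is narrower than the leader's.

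## I. Introduction

Buildings can provide demand response (DR) by letting their indoor temperature drift within a tolerance band. The curtailment that a facility manager can promise therefore depends on what can be certified about comfort, power, and ramp rate. A conservative certificate leaves part of the available flexibility unused.

Mazarei Saadabadi, Wang, Ren, Martinez-Morales, and Nazaripouya [1] formulated this task as human-on-the-loop (HOTL) leader-follower consensus. Their Theorem 1 bounds comfort, power, and ramp rate for a linear protocol with a super-twisting observer, and their Corollary 1 gives consensus once the command and the weather settle. The theorem assumes continuous time, exact measurements, bounded initial observer errors, a Hurwitz network matrix, and inequalities that keep the saturation inactive. Its bounds come from Lyapunov equations for the whole network, and their distance from the best possible bounds is not addressed.

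Several other lines of work treat parts of the problem. Consensus under velocity and input limits is studied in [2], [3], where the robust design of [3] requires the input authority to dominate the disturbance. Sufficient conditions for safe coordination have been obtained with barrier functions [4], tubes [5], and reference governors [6]. Leader estimation from noisy samples is analyzed in [7] for undirected graphs without plant constraints. Reachable sets are used in [8] to dispatch an aggregate power command among buildings. Controlled invariant sets of monotone systems, including building models, are characterized in [9], [10]. These works do not give the optimal comfort and power intervals for the problem of [1].

Two difficulties arise in finding them. First, a building may be unable to ramp as fast as the weather changes, so protecting one comfort limit could endanger the other. Second, an optimal safety action leaves almost no margin, yet it must not obstruct consensus.

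The contributions of this paper, all for the model and input bounds of [1], are the following:

1. A sampled-data protocol is certified under noise, delays, and active saturation, with conditions and safety bounds that involve no graph data (Theorem 1).
2. Matching lower bounds are proved for all protocols that reach consensus under settled inputs (Theorem 2). From a consensus equilibrium, this gives a feasibility test that is necessary and sufficient except when a comfort limit is met with equality (Corollary 2).
3. The best graph-independent comfort interval is determined for protocols that, like a sampled implementation of [1], use only relative outputs (Theorem 3).

The protocol differs from that of [1]. It uses each building's own comfort reading and does not reconstruct the consensus error exactly.

Several of the tools are known. Barriers built from a braking maneuver appear in [11], the compatibility of opposing barriers is studied in [12], and comparison with extreme trajectories is standard for monotone systems [9], [10]. The network step is a linear small-gain argument [13]. The lower bounds use indistinguishability under noise, as in [14], and finite propagation speed along a sampled chain, as in [15]. The main new steps are a global compatibility inequality for the barrier (Lemma 4) and the proof that the barrier eventually stops intervening (Lemma 6).

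Section II states the model, Section III gives the protocol, and Section IV contains the proofs. Section V evaluates the bounds for the campus of [1], and Section VI concludes.

## II. Problem Statement and System Modeling

### A. Problem Statement

Building $0$ is the leader, and $[N]=\{1,\dots,N\}$ indexes the followers. The manager's request passes through the rate-limiting governor of [1]. Thus the leader power $P_0$ is Lipschitz, stays in $[P_0^\star-\bar p,P_0^\star]$, and can be driven to either endpoint and held there.

The deviation $\vartheta=\theta^{\rm amb}-T^\star$ of the ambient temperature from its reference is absolutely continuous, with $|\vartheta|\le\Theta$ and $|\dot\vartheta|\le W$. Here $\bar p,\Theta,W>0$. Such a pair $(P_0,\vartheta)$ is called *admissible*. The followers measure neither signal.

### B. Basic Graph Theory

The weight $a_{ij}\ge0$ is positive when follower $i$ receives data from building $j$. Let $c_i=\sum_{j=0}^Na_{ij}$, $\pi_{ij}=a_{ij}/c_i$, and $\Pi=[\pi_{ij}]_{i,j\in[N]}$.

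**Assumption 1.** Every follower is reachable from the leader by a directed path.

Under Assumption 1, every row sum of $\Pi^N$ is less than one. Hence $(I-\Pi)^{-1}=\sum_{k\ge0}\Pi^k$ exists and is entrywise nonnegative.

### C. System Model

As in [1], the temperature $\theta_i$ and comfort index $\varepsilon_i$ obey

$$
C_i^{\rm th}\dot\theta_i=\frac{\theta^{\rm amb}-\theta_i}{R_i^{\rm th}}-\frac{\eta_iP_i}{n_i},\qquad
\varepsilon_i=\frac{\theta_i-\theta_i^{\rm set}+\Delta\theta_i}{2\Delta\theta_i}. \tag{1}
$$

Here $C_i^{\rm th}$ and $R_i^{\rm th}$ are the thermal capacitance and resistance, $\eta_i\ne0$ is the performance coefficient, $n_i$ is the number of loads, and $\Delta\theta_i$ is the temperature tolerance. The follower input is $u_i=\dot P_i$, with $|u_i|\le\bar u_i$. The limit $\bar u_i>0$ may be the installed ramp capability or any smaller allotment.

Let $\varepsilon^c$ be the leader's steady comfort index at $T^\star$ and power $P_0^\star-\bar p/2$. Let $P_i^c$ be the power that holds building $i$ at $\varepsilon^c$ at the same ambient temperature. Put

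$$
\tau_i=R_i^{\rm th}C_i^{\rm th},\qquad \mu_i=\frac1{2\Delta\theta_i},\qquad m_i=\frac{\mu_i\eta_iR_i^{\rm th}}{n_i}.
$$

In the variables $y_i=\varepsilon_i-\varepsilon^c$, $z_i=-m_i(P_i-P_i^c)$, and $d_i=\mu_i\vartheta$, model (1) becomes

$$
\tau_i\dot y_i=-y_i+z_i+d_i. \tag{2}
$$

The bounds are $|z_0|\le\bar z$, $|d_i|\le D_i$, $|\dot d_i|\le V_i$, and, for followers, $|\dot z_i|\le\rho_i$, where

$$
\bar z=|m_0|\bar p/2,\qquad D_i=\mu_i\Theta,\qquad V_i=\mu_iW,\qquad \rho_i=|m_i|\bar u_i. \tag{3}
$$

Write $x_i=(y_i,z_i,d_i)$ and $w_i=z_i+d_i$. Building $i$ is *at rest* if $y_i=w_i$. In a *consensus equilibrium*, all buildings are at rest and all $y_i$ are equal.

**Assumption 2.** At the times $t_k=kh_i$, follower $i$ has a reading $\hat y_i[k]$ within $\nu$ of $y_i(t_k)$. For each neighbor $j$, it has a value $\hat y_{ij}[k]$ within $\nu$ of $y_j(s_{ij}[k])$, where $0\le s_{ij}[k]\le t_k$ and $s_{ij}[k]\to\infty$. It also knows its own power, its own parameters, and the constants $T^\star,\varepsilon^c,\bar z,\mu_0,\Theta,W,\nu$.

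Assumption 2 allows different sampling periods, lost packets, and unbounded delays.

## III. Proposed Control Framework

### A. Control Objective

A *protocol* is a deterministic causal rule that generates follower inputs with $|u_i|\le\bar u_i$. It is *settling* from a given initial state if, with error-free measurements, $y_i-y_0\to0$ for all $i$ whenever the admissible inputs are eventually constant. The protocol of [1] is settling under the hypotheses of its Theorem 1.

The objective is a settling protocol with the smallest worst-case ranges of comfort and power. For $i\in[N]$, define

$$
G_i=2D_i-\rho_i\tau_i\ln\!\Big[1+\frac{V_i}{\rho_i}\big(e^{2\Theta/(W\tau_i)}-1\big)\Big], \tag{4}
$$

$$
Y_i=\bar z+\max\{D_0,\;G_i-D_0\},\qquad Z_i=\bar z+|D_i-D_0|. \tag{5}
$$

Section IV shows that $Y_i$ and $Z_i$ are the optimal half-widths from a consensus equilibrium.

For the leader, put $Y_0=\bar z+D_0$. Then (2) gives $|y_0(t)|\le\max\{Y_0,|y_0(0)|\}$. If $\rho_i\ge V_i$, Bernoulli's inequality gives $G_i\le0$, so $Y_i=Y_0$.

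From now on, the index $i$ is omitted when a single follower is discussed. The symbol $\operatorname{proj}_{\mathcal I}$ denotes projection onto an interval $\mathcal I$, $\operatorname{sat}_c=\operatorname{proj}_{[-c,c]}$, and $f_+=\max\{f,0\}$.

### B. Observer Design

Let $\alpha=e^{-h/\tau}$, and define the weighted mean

$$
\langle f\rangle_k=\frac1{\tau(1-\alpha)}\int_{t_{k-1}}^{t_k}e^{-(t_k-s)/\tau}f(s)\,ds.
$$

For $k\ge1$, the follower estimates the weather term by

$$
\hat d[k]=\operatorname{sat}_D\Big(\frac{\hat y[k]-\alpha\hat y[k-1]}{1-\alpha}-\langle z\rangle_k\Big). \tag{6}
$$

Put $\hat\vartheta=\hat d/\mu$ and $\hat x[k]=(\hat y[k],z(t_k),\hat d[k])$. The associated error levels are

$$
\omega=\min\{2D,\ \nu(1+2\tau/h)\},\qquad \bar e=\omega+Vh/2. \tag{7}
$$

### C. Consensus Protocol

Each follower selects a power interval $\mathcal Z=[z^-,z^+]$ that contains $[-Z,Z]$ and $z(0)$. It forms the neighbor average $r_i[k]=\sum_{j=0}^N\pi_{ij}\hat y_{ij}[k]$, computes a target $z^{\rm r}[k]\in\mathcal Z$, and applies

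$$
\dot z(t)=h^{-1}\operatorname{sat}_{\rho h}\big(z^{\rm r}[k]-z(t_k)\big),\qquad t_k\le t<t_{k+1}. \tag{8}
$$

The first target is $z^{\rm r}[0]=z(0)$. Later targets depend on whether the building can ramp faster than the weather.

**Linear mode ($\rho>V$).** The target is

$$
z^{\rm r}=\operatorname{proj}_{\mathcal Z}\big((1+g)\operatorname{sat}_{Y_0}(r)-g\hat y-\hat d\big). \tag{9}
$$

Choose $X$ so that $\tau X$ is at least the length of the smallest interval containing $y(0)$ and $[z^--D,z^++D]$. The gain $g\ge0$ and the period must satisfy

$$
V+2gX\le\rho,\qquad 2(1+2g)h\le\tau,\qquad \rho h\le2\bar z. \tag{10}
$$

The choice $g=0$ needs no knowledge of $y(0)$. In this mode, set

$$
\sigma=\frac{g\nu+\omega}{1+g},\qquad
\beta=\max\Big\{Vh,\ \frac{g\nu+\bar e+\rho h}{1+g}\Big\}. \tag{11}
$$

**Barrier mode ($\rho\le V$).** Let $\kappa=V/\rho\ge1$. For $x=(y,z,d)$ with $|d|\le D$, define

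$$
\begin{gathered}
A(d)=e^{(D-d)/(V\tau)},\qquad Q(x)=1+\kappa(A(d)-1)+\frac{z+d-y}{\rho\tau},\\
\Phi(x)=z+D-\rho\tau\ln\max\{A(d),Q(x)\}.
\end{gathered} \tag{12}
$$

When $Q\ge A$, the value $\Phi$ is the next comfort peak under full braking and the fastest warming. In this mode, set

$$
\sigma=\Big(1+\frac{\mu_0}{\mu}\Big)\omega,\qquad
\Lambda=Y+\sigma+\nu+\bar e,\qquad
\beta=\sigma+2(\nu+\bar e+\rho h). \tag{13}
$$

The target is

$$
z^{\rm r}=\begin{cases}
z^-, & \Phi(\hat x)\ge\Lambda\quad\text{(upper alarm)},\\
z^+, & \Phi(-\hat x)\ge\Lambda\quad\text{(lower alarm)},\\
\operatorname{sat}_{\bar z}(r-\mu_0\hat\vartheta)+(\mu_0-\mu)\hat\vartheta, & \text{otherwise}.
\end{cases} \tag{14}
$$

Lemma 4 will show that the two alarms cannot occur together. The only design condition is

$$
\beta<\frac{\bar z^2}{\bar z+V\tau}. \tag{15}
$$

In both modes, $\beta=O(h+\nu/h)$. For every $\rho>0$, the relevant condition (10) or (15) can be met once $h$ and $\nu/h$ are small enough.

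## IV. Stability Analysis

The follower inputs are piecewise constant, so the closed loop has a unique solution for all time. All targets lie in $\mathcal Z$. Therefore (8) and (2) give, in either mode and with $X$ as above,

$$
|\dot z|\le\rho,\qquad z\in\mathcal Z,\qquad y\text{ is bounded},\qquad |\dot y|\le X. \tag{16}
$$

The hypotheses are unchanged when all signals and $\mathcal Z$ change sign, so only upper bounds need proof. When the inputs converge, a superscript $\infty$ denotes their limits, and $y^\infty=z_0^\infty+\mu_0\vartheta^\infty$ is the limit of $y_0$. Note that $|y^\infty|\le Y_0$ and $|y^\infty-d^\infty|\le Z$.

### A. Observer Error

**Lemma 1 (Weather estimate).** For $k\ge1$, $|\hat d[k]-d(t_k)|\le\bar e$. If $d\to d^\infty$, then $\limsup_k|\hat d[k]-d^\infty|\le\omega$, and this upper limit is zero for error-free measurements.

*Proof.* By (2), the argument of the saturation in (6) is $\langle d\rangle_k$ plus an error of magnitude at most

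$$
\nu\,\frac{1+\alpha}{1-\alpha}\le\nu\Big(1+\frac{2\tau}h\Big).
$$

Since $|\langle d\rangle_k|\le D$, it follows that $|\hat d[k]-\langle d\rangle_k|\le\omega$. The weight in the mean increases toward $t_k$, so $|\langle d\rangle_k-d(t_k)|\le Vh/2$. Finally, $d\to d^\infty$ implies $\langle d\rangle_k\to d^\infty$. ∎

### B. Ramp-Limited Dynamics

**Lemma 2 (Moving ceiling).** Let $b$ be Lipschitz and bounded below, with $\dot b\ge-\rho$. Suppose that $z^{\rm r}[k]\le b(t_k)$ for $k\ge k_0$. Then there is a sampling time $T\ge t_{k_0}$ such that $\dot z=-\rho$ on $(t_{k_0},T)$ and $z\le b+\rho h$ on $[T,\infty)$. If $b$ is constant, then $z\le b$ on $[T+h,\infty)$.

*Proof.* Let $T$ be the first sampling time from $t_{k_0}$ on at which $z\le b+\rho h$. Before $T$, (8) gives $\dot z=-\rho$, so $T$ is finite. If $z(t_k)\le b(t_k)+\rho h$, then

$$
z(t_{k+1})\le\max\{z(t_k)-\rho h,\ z^{\rm r}[k]\}\le b(t_k).
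$$

Hence $z(t_k+s)\le b(t_k)+\rho(h-s)\le b(t_k+s)+\rho h$ for $0\le s\le h$. Both claims follow by induction. ∎

For a state $x=(y,z,d)$ and a delay $s\ge0$, define the *braking peak* $\mathcal U^s(x)=\sup_{t\ge0}\bar y(t)$, where

$$
\tau\dot{\bar y}=-\bar y+z-\rho(t-s)_++\min\{d+Vt,D\},\qquad \bar y(0)=y. \tag{17}
$$

The solution of (2) increases with its forcing. This gives $\mathcal U^0\le\mathcal U^s\le\mathcal U^0+\rho s$. It also gives the following fact, for every admissible weather:

$$
\dot z=0\text{ on }(0,h)\ \text{ and }\ \dot z=-\rho\text{ on }(h,T)
\quad\Longrightarrow\quad y\le\mathcal U^h(x(0))\text{ on }[0,T]. \tag{18}
$$

**Lemma 3 (Peak from rest).** Let $x$ be at rest. If $\rho>V$, then $\mathcal U^s(x)\le y+Vs$. If $\rho\le V$, then $\mathcal U^s(x)=y+\Gamma^s(d)$, where

$$
\Gamma^s(d)=D-d-\rho\tau\ln\big[1+\kappa e^{-s/\tau}(A(d)-1)\big]. \tag{19}
$$

In the latter case, $\Gamma:=\Gamma^0$ is nonnegative, $\Gamma(-D)=G$, and

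$$
\bar z+\mu_0\vartheta+\Gamma(\mu\vartheta)\le Y\qquad\text{for }|\vartheta|\le\Theta. \tag{20}
$$

*Proof.* If $\rho>V$, the forcing in (17) never exceeds $y+Vs$. If $\rho\le V$, differentiating (17) and using $\dot{\bar y}(0)=0$ gives

$$
e^{t/\tau}\dot{\bar y}(t)=V\big(\min\{e^{t/\tau},A\}-1\big)-\rho\big(e^{t/\tau}-e^{s/\tau}\big)_+ .
$$

Define $t^*$ by $e^{t^*/\tau}=e^{s/\tau}+\kappa(A-1)\ge A$. The right-hand side above is nonnegative before $t^*$ and nonpositive afterwards. The peak is therefore $\bar y(t^*)=z-\rho(t^*-s)+D$, which gives (19). Since $\mathcal U^0\ge y$, the function $\Gamma$ is nonnegative.

For $\kappa\ge1$, the function $v\mapsto\ln(\kappa e^v-\kappa+1)$ is concave on $v\ge0$, so $\Gamma$ is convex. The left-hand side of (20) is thus largest at $\vartheta=\Theta$ or $\vartheta=-\Theta$. Its values there are $\bar z+D_0$ and $\bar z-D_0+G$. ∎

**Lemma 4 (Barrier).** Let $\rho\le V$ and $w=z+d$.

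1. $\Phi$ is nondecreasing and 1-Lipschitz in each argument.
2. Along (2), $\dot\Phi\le\dot z+\rho$ almost everywhere.
3. $\min\{y,w\}+\Gamma(d)\le\Phi(x)\le\max\{y,w\}+\Gamma(d)$.
4. If $\gamma=y-w\ge0$, then $\Phi(x)\le y+\Gamma(d)-\gamma^2/(\gamma+V\tau)$.
5. $\Phi(x)+\Phi(-x)\le G$ for every $x$.

*Proof.* The gradients of the two branches of $\Phi$ are

$$
\Big(\frac1Q,\ 1-\frac1Q,\ \frac{A-1}Q\Big)\ \text{ for }Q\ge A,\qquad
\Big(0,\ 1,\ \frac1\kappa\Big)\ \text{ for }Q\le A.
$$

All entries lie in $[0,1]$, which proves item 1.

Along a trajectory, $\dot\Phi$ agrees almost everywhere with the derivative of an active branch. Since $\dot y=\rho(Q-1)-V(A-1)$, these derivatives are

$$
\Big(1-\frac1Q\Big)(\dot z+\rho)+\frac{A-1}Q(\dot d-V)
\qquad\text{and}\qquad
(\dot z+\rho)+\frac{\dot d-V}\kappa .
$$

Item 2 follows from $\dot z\ge-\rho$ and $\dot d\le V$.

At rest, $Q=1+\kappa(A-1)\ge A$, so $\Phi=y+\Gamma(d)$. Monotonicity then gives item 3.

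For item 4, fix $y$ and $d$, and lower $z$ by $\gamma$ from its rest value. The branch $Q\ge A$ stays active over a length $\rho\tau(\kappa-1)(A-1)\le V\tau(A-1)$. The slope $\partial_z\Phi$ is at least $1-1/A$ there and equals $1$ afterwards. Thus $\Phi$ falls by at least

$$
\gamma-\min\Big\{\frac\gamma A,\ V\tau\Big(1-\frac1A\Big)\Big\}
\ge\gamma-\frac{\gamma V\tau}{\gamma+V\tau}=\frac{\gamma^2}{\gamma+V\tau}.
$$

For item 5, write $A=A(d)$ and $B=A(-d)$, and assume $A\le B$ by symmetry. Let $\max\{A,Q(x)\}=A+v$ and $\max\{B,Q(-x)\}=B+v'$, so that $v,v'\ge0$. The terms containing $z+d-y$ cancel in $Q(x)+Q(-x)$, and hence

$$
v+v'\ge(\kappa-1)(A+B-2).
$$

Using $A(A+B-2)=AB-1+(A-1)^2$ gives

$$
(A+v)(B+v')\ge AB+A(v+v')\ge1+\kappa(AB-1).
$$

Now $\Phi(x)+\Phi(-x)=2D-\rho\tau\ln[(A+v)(B+v')]$ and $AB=e^{2\Theta/(W\tau)}$. Comparison with (4) proves item 5. ∎

By (5) and (13), $2\Lambda>2Y\ge2\bar z+G$. Item 5 therefore excludes simultaneous alarms, and (14) is well defined.

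### C. Componentwise Bounds

The next two lemmas prove the same two properties in each mode, for an arbitrary sequence $r[k]$. The first property is

$$
y(t)\le\max\{Y+\beta,\ \mathcal U^h(x(0))\}\qquad\text{for all }t\ge0. \tag{21}
$$

The second is that, if $z_0$ and $\vartheta$ converge, then

$$
\limsup_{t\to\infty}|y(t)-y^\infty|\le\limsup_{k\to\infty}|r[k]-y^\infty|+\sigma, \tag{22}
$$

where $\sigma$ can be replaced by zero for error-free measurements.

**Lemma 5 (Linear mode).** If $\rho>V$ and (10) holds, then (21) and (22) hold.

*Proof.* Here $Y=Y_0$. By Lemma 1, $z^{\rm r}[k]\le b(t_k)$ for $k\ge1$, where

$$
b=\max\{z^-,\ (1+g)Y_0-gy-d+g\nu+\bar e\}.
$$

Since $|\dot b|\le gX+V\le\rho$, Lemma 2 applies with $k_0=1$. Up to the resulting time $T$, (18) bounds $y$. By (5) and (10), $z^-+D+\rho h\le Y_0$. So, after $T$,

$$
\tau\dot y\le b+\rho h+d-y\le\max\{Y_0-y,\ (1+g)(Y_0+\beta-y)\}.
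$$

This is negative for $y>Y_0+\beta$, which proves (21).

For (22), let $R=\limsup_k|r[k]-y^\infty|$, which may be assumed finite. Fix $\delta>0$ and put

$$
q=y^\infty+R+\sigma+3\delta,\qquad f=q-y,\qquad \zeta=z+d^\infty+\delta-q.
$$

Let $\zeta^{\rm r}$ be the target shifted in the same way as $\zeta$. At all sufficiently late times,

$$
d\le d^\infty+\delta,\qquad \hat d\ge d^\infty-\omega-\delta,\qquad \operatorname{sat}_{Y_0}(r)\le y^\infty+R+\delta.
$$

Also $z^-\le y^\infty-d^\infty$. Substitution in (2) and (9) gives

$$
\tau\dot f\ge-f-\zeta,\qquad \zeta^{\rm r}[k]\le gf_+(t_k). \tag{23}
$$

The next step shows that $E=(\zeta-2gf_+)_+$ tends to zero. During a sampling step with $\dot z=-\rho$, $E$ does not increase, because $2gX\le\rho$.

In any other step, $\zeta(t_{k+1})\le\zeta^{\rm r}[k]$. Let $\bar E$ be the maximum of $E$ over such a step. By (23), $\tau\frac{d}{dt}f_+\ge-(1+2g)f_+-E$ almost everywhere. Together with (10) and linear interpolation of $\zeta$, this gives, for $0\le s\le h$,

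$$
\begin{aligned}
f_+(t_k+s)&\ge\Big(1-\frac s{2h}\Big)f_+(t_k)-\frac{s\bar E}\tau,\\
\zeta(t_k+s)&\le2g\Big(1-\frac s{2h}\Big)f_+(t_k)+\Big(1-\frac sh\Big)E(t_k).
\end{aligned}
$$

Since $2g/\tau\le1/(2h)$,

$$
E(t_k+s)\le\Big(1-\frac sh\Big)E(t_k)+\frac s{2h}\bar E.
$$

At a maximizing $s$, this yields $\bar E\le E(t_k)$. At $s=h$, it then yields $E(t_{k+1})\le E(t_k)/2$. Steps of this second kind occur infinitely often because $z$ is bounded. Hence $E\to0$.

Where $f<0$, (23) gives $\tau\dot f\ge-f-E$. Therefore $\liminf f\ge0$, that is, $\limsup y\le q$. Letting $\delta\to0$ proves (22). For error-free measurements, the same argument applies with $\nu=\omega=0$. ∎

**Lemma 6 (Barrier mode).** If $\rho\le V$ and (15) holds, then (21) and (22) hold. If $\vartheta$ converges, only finitely many alarms occur.

*Proof.* Condition (15) implies $\rho h<\bar z/2$. At an upper alarm, the inequality $\Phi(\hat x)\le z+D$ gives

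$$
z\ge Y_0-D\ge2\bar z-Z\ge z^-+2\bar z.
$$

Thus $\dot z=-\rho$ throughout that step, and $\Phi(x)$ does not increase, by Lemma 4.

Lemmas 1 and 4 give $|\Phi(\hat x[k])-\Phi(x(t_k))|\le\nu+\bar e$. During a step $k\ge1$ without an upper alarm, it follows that

$$
\Phi(x)\le\Lambda+\nu+\bar e+2\rho h=Y+\beta.
$$

Let $T\ge h$ be the first sampling time without an upper alarm. It is finite because $z$ is bounded. By induction over the steps, $\Phi(x(t))\le Y+\beta$ for $t\ge T$. Item 3 of Lemma 4 then gives

$$
\min\{y,w\}\le Y+\beta-\Gamma(d)\qquad\text{for }t\ge T. \tag{24}
$$

Since $\Gamma\ge0$ and $\tau\dot y=w-y$, the inequality $y>Y+\beta$ forces $\dot y<0$ after $T$. Together with (18), this proves (21).

Now let $\vartheta\to\vartheta^\infty$, and put $J=\mu_0\vartheta^\infty+[-\bar z,\bar z]$. The map $c\mapsto c+\operatorname{sat}_{\bar z}(r-c)$ is 1-Lipschitz. By Lemma 1, steps without an alarm therefore satisfy

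$$
\big|z^{\rm r}[k]+d^\infty-\operatorname{proj}_J(r[k])\big|\le\sigma+o(1). \tag{25}
$$

*Step 1: late alarms cannot push $z+d^\infty$ across $J$.* Take any constant $c>Y+\beta-\Gamma(d^\infty)$. At late times, (24) shows that $y>c$ implies $\tau\dot y\le c-y$. Hence

$$
y+\Gamma(d)\le Y+\beta+o(1). \tag{26}
$$

At an upper alarm, $\Phi(x)\ge\Lambda-\nu-\bar e\ge Y$. Item 3 of Lemma 4 and (20) give $\max\{y,w\}\ge\mu_0\vartheta+\bar z$. If $\gamma=y-w>0$, item 4 and (26) give

$$
\frac{\gamma^2}{\gamma+V\tau}\le\beta+o(1),
$$

so $\gamma<\bar z$ at all late upper alarms, by (15). Whatever the sign of $\gamma$, it follows that $w\ge\mu_0\vartheta$.

The step lowers $z$ by $\rho h<\bar z/2$, so it ends with $z+d^\infty\ge\min J$ when $k$ is large. It is therefore the same step that the target $\min J-d^\infty$ would produce. Symmetrically, a late lower alarm acts like the target $\max J-d^\infty$.

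*Step 2: the alarms stop.* By Step 1 and (25), $z$ eventually obeys (8) with targets satisfying $\operatorname{dist}(z^{\rm r}+d^\infty,J)\le\sigma+o(1)$. Lemma 2 with constant bounds gives $\limsup\operatorname{dist}(w,J)\le\sigma$. By (2), the same holds for $y$. Lemmas 1 and 4 and (20) now give

$$
\limsup_k\Phi(\hat x[k])\le\max J+\sigma+\Gamma(d^\infty)+\nu+\omega\le Y+\sigma+\nu+\omega<\Lambda.
$$

So the upper alarms stop, and by symmetry the lower alarms stop as well.

*Step 3: convergence.* Now (25) holds at every late step. Since $y^\infty\in J$,

$$
|z^{\rm r}[k]+d^\infty-y^\infty|\le|r[k]-y^\infty|+\sigma+o(1).
$$

Lemma 2 with constant bounds and (2) give (22). For error-free measurements, (25) holds with zero in place of $\sigma$, and hence so does (22). ∎

### D. Main Result

**Theorem 1.** Let Assumptions 1 and 2 hold. Let each follower apply (6) and (8), with $\mathcal Z_i\supseteq[-Z_i,Z_i]\cup\{z_i(0)\}$. Let it use (9) under condition (10) if $\rho_i>V_i$, and (14) under condition (15) otherwise. Then, for all admissible inputs and every $i\in[N]$:

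1. $|u_i(t)|\le\bar u_i$ and $z_i(t)\in\mathcal Z_i$ for all $t\ge0$.
2. For either sign and all $t\ge0$,
$$
\pm y_i(t)\le\max\{Y_i+\beta_i,\ \mathcal U_i^{h_i}(\pm x_i(0))\}.
$$
3. If the initial state is a consensus equilibrium, one may take $\mathcal Z_i=[-Z_i,Z_i]$, and then
$$
|\varepsilon_i(t)-\varepsilon^c|\le Y_i+\beta_i,\qquad |P_i(t)-P_i^c|\le Z_i/|m_i|\qquad\text{for all }t\ge0.
$$
4. If $P_0$ and $\vartheta$ converge, then
$$
\limsup_{t\to\infty}|\varepsilon_i-\varepsilon_0|\le\big[(I-\Pi)^{-1}\operatorname{col}(\nu+\sigma_j)\big]_i.
$$
If in addition the measurements are error-free, then $\varepsilon_i-\varepsilon_0\to0$ and $\dot\varepsilon_i\to0$.

Items 1–3 hold whatever values the neighbors transmit.

*Proof.* Item 1 is (16), and item 2 is (21) and its reflection. Neither uses any property of $r_i$.

At a consensus equilibrium, $y_i(0)=z_0(0)+\mu_0\vartheta(0)$ and $z_i(0)=z_0(0)+(\mu_0-\mu_i)\vartheta(0)\in[-Z_i,Z_i]$. Lemma 3 bounds $\mathcal U_i^{h_i}(\pm x_i(0))$ by $Y_0+V_ih_i$ in the linear mode and by $Y_i+\rho_ih_i$ in the barrier mode. Each bound is at most $Y_i+\beta_i$, which proves item 3.

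For item 4, let $\ell_i=\limsup|y_i-y^\infty|$, which is finite by (16). Since $y_0\to y^\infty$, Assumption 2 gives $\limsup_k|r_i[k]-y^\infty|\le(\Pi\ell)_i+\nu$. By (22),

$$
(I-\Pi)\ell\le\operatorname{col}(\nu+\sigma_j).
$$

Multiplication by the nonnegative matrix $(I-\Pi)^{-1}$ gives the bound. For error-free measurements, the right-hand side can be replaced by zero, so $\ell=0$. Since $\dot y_i$ is Lipschitz, Barbalat's lemma gives $\dot y_i\to0$. ∎

Spare ramp and power capacity also yield a tracking bound for commands that keep changing.

**Corollary 1.** In Theorem 1, let all followers use the linear mode, let $|y_0(0)|\le Y_0$, and let all delays be at most $\bar s$. Put $X_0=2Y_0/\tau_0$. Suppose that, for all $i$ and $t$,

$$
V_i+g_iX_i+(1+g_i)X_0\le\rho_i,\qquad
y_0+\tau_i\dot y_0-d_i\in[z_i^-+\rho_ih_i,\ z_i^+-\rho_ih_i].
$$

Then, whether or not the inputs converge,

$$
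\limsup_{t\to\infty}|\varepsilon_i-\varepsilon_0|\le
\Big[(I-\Pi)^{-1}\operatorname{col}\Big(\frac{\tau_jX_0}{1+g_j}+\beta_j+\nu+X_0\bar s\Big)\Big]_i .
$$

*Proof.* The leader satisfies $|y_0|\le Y_0$ and $|\dot y_0|\le X_0$. For $R>\limsup_k|r[k]-y_0(t_k)|$, Lemma 2 applies at late times to

$$
b=\max\{z^-,\ (1+g)(y_0+R)-gy-d+g\nu+\bar e\}.
$$

With $\tilde y=y-y_0$, the power hypothesis then gives, eventually,

$$
\tau\dot{\tilde y}\le\max\{-\tilde y,\ (1+g)(R+\beta-\tilde y)+\tau X_0\}.
$$

Hence $\ell_i:=\limsup|\tilde y_i|\le R+\beta_i+\tau_iX_0/(1+g_i)$. Any $R>(\Pi\ell)_i+\nu+X_0\bar s$ is allowed, and multiplication by $(I-\Pi)^{-1}$ completes the proof. ∎

### E. Optimality

In this subsection, the initial state, including $\vartheta(0)$, is fixed. Suprema are taken over time, admissible inputs, and any allowed measurement errors.

**Theorem 2.** Consider any settling protocol.

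1. Even if the protocol is centralized and knows the present and past of all states and inputs exactly, for either sign,
$$
\sup(\pm z_i)\ge Z_i,\qquad \sup(\pm y_i)\ge\max\{Y_i,\ \mathcal U_i^0(\pm x_i(0))\}.
$$
2. Suppose that $G_i\ge2D_0$. Suppose also that the protocol observes the weather only through the comfort indices, sampled at the times $kh$ with errors up to $\nu$. Then
$$
\sup(\pm y_i)\ge Y_i+\Gamma_i^s(-D_i)-\Gamma_i^0(-D_i),\qquad
s=\max\Big\{h,\ \min_{0\le j\le N}\sqrt{2\tau_j\nu/V_j}\Big\}.
$$

*Proof.* Since $z_i(t)\ge z_i(0)-\rho_it$, the fastest warming from time zero gives $\sup y_i\ge\mathcal U_i^0(x_i(0))$.

Next, drive $z_0$ to $\bar z$ and $\vartheta$ to $\vartheta^\infty\in\{-\Theta,\Theta\}$, hold both, and use error-free measurements. The settling property gives $y_i\to\bar z+\mu_0\vartheta^\infty$. The equation $\tau_i\ddot y_i=-\dot y_i+\dot z_i+\dot d_i$ shows that $\dot y_i$ and $\ddot y_i$ are bounded, so $\dot y_i\to0$ by Barbalat's lemma. Thus

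$$
z_i\to\bar z+(\mu_0-\mu_i)\vartheta^\infty.
$$

The two choices of $\vartheta^\infty$ give $\sup z_i\ge Z_i$ and $\sup y_i\ge Y_0$. This proves item 1 when $\rho_i>V_i$.

Let $\rho_i\le V_i$, and call the run with $\vartheta^\infty=-\Theta$ the *cold run*. In it, $x_i$ tends to a rest state $x_i^\infty$ with comfort component $\bar z-D_0$ and weather component $-D_i$. Define a *warming run* that agrees with the cold run up to a large time $T$, after which $\vartheta$ rises to $\Theta$ at rate $W$ and stays there.

By causality, the two runs have the same state at $T$. Afterwards, $z_i(t)\ge z_i(T)-\rho_i(t-T)$. Comparing with (17) and letting $T\to\infty$ gives

$$
\sup y_i\ge\mathcal U_i^0(x_i^\infty)=\bar z-D_0+G_i.
$$

This completes item 1.

For item 2, take $T$ to be a sampling time. While the powers in the two runs agree, their values of $y_j$ differ by at most $V_j(t-T)^2/(2\tau_j)$. Measurement errors can cancel all these differences for a duration $\min_j\sqrt{2\tau_j\nu/V_j}$. Moreover, no new sample arrives before $T+h$. The powers can therefore be made to agree up to $T+s$.

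On $[T,T+s]$, the power $z_i$ of the cold run tends uniformly to its limit as $T\to\infty$. The same comparison now gives $\sup y_i\ge\mathcal U_i^s(x_i^\infty)$. The hypothesis $G_i\ge2D_0$ implies $\rho_i<V_i$ and $Y_i=\bar z-D_0+G_i$, so Lemma 3 gives the claim. ∎

From every initial state, the comfort bound in item 2 of Theorem 1 is thus within $\max\{\beta_i,\rho_ih_i\}$ of the centralized optimum.

By (19), $\Gamma_i^s(-D_i)$ has a positive derivative at $s=0$. When $G_i\ge2D_0$, an excess of order $h+\sqrt\nu$ is therefore unavoidable as $h,\nu\to0$. Theorem 1 attains this order if samples are skipped, when necessary, to make the working period of order $h+\sqrt\nu$.

**Corollary 2 (Feasibility test).** Let Assumption 1 hold, and let the initial state be a consensus equilibrium. For each follower, prescribe a ramp limit and closed intervals $\mathcal Y_i$ for $y_i$ and $\mathcal P_i$ for $z_i$. A settling protocol can respect these limits for all admissible inputs only if

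$$
[-Y_i,Y_i]\subseteq\mathcal Y_i,\qquad[-Z_i,Z_i]\subseteq\mathcal P_i,\qquad i\in[N]. \tag{27}
$$

Conversely, suppose that (27) holds with $[-Y_i,Y_i]$ in the interior of $\mathcal Y_i$. Under Assumption 2, the protocol of Section III is then settling and respects the limits whenever all $h_i$ and $\nu/h_i$ are small enough.

Moreover, $Y_i$ equals the leader's half-width $Y_0$ if and only if

$$
\rho_i\tau_i\ln\!\Big[1+\frac{\mu_iW}{\rho_i}\big(e^{2\Theta/(W\tau_i)}-1\big)\Big]\ge2(\mu_i-\mu_0)\Theta. \tag{28}
$$

*Proof.* Necessity is item 1 of Theorem 2. Sufficiency follows from items 3 and 4 of Theorem 1, since $\beta_i=O(h_i+\nu/h_i)$. Inequality (28) restates $G_i\le2D_0$. ∎

The last result explains why the protocol uses each building's own reading. Call a protocol *relative* if the only measurements used by follower $i$ are its own power and exact samples, at the times $kh$, of

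$$
y_i^{\rm rel}=\sum_{j=0}^N\pi_{ij}(y_i-y_j).
$$

**Theorem 3.**

1. Under Assumption 1, for every $h>0$ there is a settling relative protocol that keeps $|z_i|\le Z_i$ and $|y_i|\le Z_i+D_i$ from every consensus equilibrium.
2. On the path $0\to1\to\dots\to N$, let the followers be identical, with $\mu\ge\mu_0$, and let $Nh\ge2\Theta/W$. Then every settling relative protocol satisfies
$$
\sup y_N\ge Z+D-2D\,e^{-(Nh-2\Theta/W)/\tau}.
$$

*Proof.* For item 1, run a local copy $\tau\dot\psi=-\psi+z$ and apply (8) with

$$
z^{\rm r}[k]=\operatorname{sat}_Z\big(\psi(t_k)-y^{\rm rel}(t_k)\big).
$$

Then $|z|\le Z$, and (2) gives $|y|\le Z+D$. If the inputs converge, then $y-\psi\to d^\infty$. With $r_i[k]=\sum_j\pi_{ij}y_j(t_k)$, the target is therefore $\operatorname{sat}_Z(r[k]-d^\infty+o(1))$. Since $|y^\infty-d^\infty|\le Z$, Lemma 2 and (2) give (22) with $\sigma=0$. The network argument in Theorem 1 then gives consensus.

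For item 2, use the cold and warming runs from the proof of Theorem 2, with $T$ a sampling time. Let $\Delta$ denote the warming value minus the cold value. The claim is that $\Delta z_j=0$ up to time $T+jh$.

For $j=1$, the claim holds because the samples agree up to $T$. For $j\ge2$, the weather cancels between identical buildings, so

$$
\tau\frac d{dt}\Delta y_j^{\rm rel}=-\Delta y_j^{\rm rel}+\Delta z_j-\Delta z_{j-1}.
$$

Suppose that $\Delta z_{j-1}=0$ up to $T+(j-1)h$. Induction over the sampling times shows that follower $j$ sees the same samples in both runs up to that time. Its power then agrees for one more period, which proves the claim.

Up to $T+Nh$, the difference $\Delta y_N$ is thus driven only by $\Delta d\ge0$, which equals $2D$ after $T+2\Theta/W$. Hence

$$
\Delta y_N(T+Nh)\ge2D\big(1-e^{-(Nh-2\Theta/W)/\tau}\big).
$$

In the cold run, $y_N\to\bar z-D_0=Z-D$. Letting $T\to\infty$ proves the bound. ∎

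Thus $Z_i+D_i$ is the best graph-independent comfort half-width for relative protocols. If $\mu_i\le\mu_0$, it equals $Y_0$, which is optimal by Theorem 2. If $\mu_i>\mu_0$, it is optimal by item 2 above, and it is strictly larger than $Y_i$ because $G_i<2D_i$.

## V. Numerical Results

This section evaluates the formulas for the six buildings of [1]; no simulation is involved. The data are $T^\star=30$ °C, $\bar p=40$ kW, $\Theta=0.25$ °C, and $W=1$ °C/h. All buildings start at rest with $\varepsilon_i=0.5$. These values give $\bar z=0.1875$, $\varepsilon^c=0.6875$, $\mu_0=0.25$ °C$^{-1}$, and $Y_0=0.25$.

Table I lists a design that uses half of each installed ramp capability, $h=10$ s, and $\nu=0.005$. All followers are in the linear mode, and (10) holds with $X_i=2(Z_i+D_i)/\tau_i$.

**Table I. Follower parameters and certified bounds**

| | B1 | B2 | B3 | B4 | B5 |
|---|---|---|---|---|---|
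| $\tau_i$ [h] | 1.25 | 1.125 | 0.5 | 0.7 | 1.12 |
| $\mu_i$ [°C$^{-1}$] | 1/6 | 1/2 | 1/4 | 1/6 | 1/2 |
| $\rho_i$ [h$^{-1}$] | 15.625 | 46.875 | 18.75 | 12.5 | 52.5 |
| $g_i$ | 19 | 34 | 9 | 8 | 38 |
| $\beta_i$ (rounded up) | 0.0111 | 0.0158 | 0.0223 | 0.0176 | 0.0151 |
| Power range [kW] | 118.4–182.4 | 164–196 | 98–140 | 116–196 | 175–203.6 |

Table II compares the resulting campus-wide bounds with those reported in [1]. Every bound is tighter, although sampling and noise are now included. The new bounds remain valid for any number of followers of these five types.

**Table II. Comparison of certificates**

| | Reference [1] | Theorem 1 | Limit from Theorem 2 |
|---|---|---|---|
| Comfort index | 0.4129–0.9621 | 0.4152–0.9598 | 0.4375–0.9375 |
| Lowest power [kW] | 44.9 | 93.3 | 93.3 |
| Largest fraction of rated power | 0.640 | 0.490 | 0.490 |
| Largest fraction of installed ramp | 0.602 | 0.500 | — |

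Condition (28) holds at every positive ramp limit for B1, B3, and B4. For B2 and B5, it already holds at $\rho_i=0.07$ h$^{-1}$. This is less than 4.5 kW/h, against an installed 6000 kW/h. Such a small ramp is enough for safety and eventual consensus when $h$ and $\nu/h$ are small, although the response is then slow.

Finally, consider a chain of copies of B2 with exact samples every minute. By Theorem 3, every settling relative protocol violates $\varepsilon_N\le1$ for some admissible input once $N\ge124$. With $\rho=15$ h$^{-1}$ and $g=10$, Theorem 1 gives $\varepsilon_i<0.962$ for every $N$.

## VI. Conclusion

For the HOTL building model of [1], the best comfort and power guarantees compatible with eventual consensus are given, from a consensus equilibrium, by the graph-independent formulas (5). A distributed protocol attains the power bounds and approaches the comfort bounds as $h$ and $\nu/h$ tend to zero, for every positive ramp limit. The analysis assumes first-order thermal dynamics with known local parameters. It does not determine the exact optimal comfort bound at a fixed sampling period and noise level.
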